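# Sharp Conditions for Global Exponential Stability of a Lyapunov-Based Switching Attitude Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the switching attitude controller of Gonçalves, Bena, and Pérez-Arancibia, which has gains $k_q,k_\omega,k_n$, a switching weight $c$, and a hysteresis margin $\delta$. Its nominal closed loop was known to be locally asymptotically stable. We show that global exponential stability requires $\delta<4c$ and, under this condition, prove three exact criteria. A pair $(c,\delta)$ gives global exponential stability for all positive gains if and only if $c+\delta/4\ge1$. A set of gains gives it for all such pairs if and only if $k_\omega\ge k_n/2+\sqrt{2k_q}$. When $k_\omega\ge\delta k_n/(8c)$, an individual design has this property if and only if it has no periodic single-axis spin. For fixed gains and fixed $\delta/c$, spins exist exactly when $c$ does not exceed a critical value. We also determine the supremum of the global decay rates of every globally exponentially stable design.

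## I. Introduction

Consider an *uncrewed aerial vehicle* (UAV) that receives a new attitude reference while rotating quickly. It can brake and turn back, or it can use its momentum to complete the revolution. A controller that makes this choice automatically can save considerable effort. However, it faces the same choice whenever the vehicle overshoots the reference, and it might choose another revolution every time. In this paper, we determine when this happens for the controller presented in [1].

A unit quaternion and its negative describe the same attitude, and no continuous static feedback stabilizes an attitude globally [2]. Hysteretic selection between the two quaternions overcomes this obstruction. The closest global result is that of Mayhew, Sanfelice, and Teel [3], whose backstepping controller switches on a velocity-dependent difference of *Lyapunov functions* (LFs) and is globally asymptotically stable. Their construction corresponds to the weight $c=1$ below. Another velocity-dependent rule appears in [4], and [5]–[7] obtain global exponential stability with other hybrid controllers. Gonçalves *et al.* flight-tested a rule with $c=1$ in [8] and introduced the free weight $c$ in [1]. Proposition 1 of [1] establishes local asymptotic stability of the *closed-loop* (CL) system. Its proof also estimates a region of attraction and gives an exponential bound on a hemisphere when $c=1$ and $k_n=4k_\omega$.

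These results are sufficient conditions, obtained from an LF that decreases both between and across switches. Here, we obtain conditions for global exponential stability that are also necessary, and that cover designs for which the LF of [1] does not decrease. To our knowledge, neither these thresholds nor the periodic motions that make them sharp have been reported. We borrow the hysteresis mechanism from [3] and the notion of solution from [9]. The phase-plane comparison in Section IV-D follows the classical treatment of rotating pendulum motions [10].

Section II recalls the model and the controller. Section III reduces the CL dynamics and formulates the stability problem. Section IV states and proves the main result, Section V applies it to the parameters of [1], and Section VI concludes.

***Notation:***

1. Bold symbols denote vectors, matrices, and quaternions, and $\otimes$ is the quaternion product.
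2. $\|\cdot\|$ is the Euclidean norm.
3. $\Delta f$ is the change of $f$ across a switch.
4. $C$ denotes positive constants that depend only on the five design parameters.

## II. Attitude Dynamic Model and Switching Controller

### A. Rigid-Body Attitude Dynamics

The attitude $\boldsymbol q$ and body angular velocity $\boldsymbol\omega$ of a UAV with inertia $\boldsymbol J$ satisfy

$$
\dot{\boldsymbol q}=\tfrac12\boldsymbol q\otimes(0,\boldsymbol\omega),\qquad \boldsymbol J\dot{\boldsymbol\omega}=\boldsymbol\tau-\boldsymbol\omega\times\boldsymbol J\boldsymbol\omega .
$$

Let $\boldsymbol q_{\rm d}$ be a smooth reference, and let $\boldsymbol\omega_{\rm d}$ be its angular velocity in body coordinates. The errors are $\boldsymbol q_{\rm e}=\boldsymbol q^{-1}\otimes\boldsymbol q_{\rm d}=(m_{\rm e},\boldsymbol n_{\rm e})$ and $\boldsymbol\omega_{\rm e}=\boldsymbol\omega_{\rm d}-\boldsymbol\omega$. As in [1], the model and the measurements are exact.

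### B. Torque Law and Switching Rule

For $\sigma\in\{+1,-1\}$, set $\boldsymbol\nu_\sigma=\boldsymbol\omega_{\rm e}+\sigma k_n\boldsymbol n_{\rm e}$. The torque law of [1] is

$$
\boldsymbol\tau=\boldsymbol J\left(\sigma k_q\boldsymbol n_{\rm e}+k_\omega\boldsymbol\nu_\sigma+\dot{\boldsymbol\omega}_{\rm d}+\sigma k_n\dot{\boldsymbol n}_{\rm e}\right)+\boldsymbol\omega\times\boldsymbol J\boldsymbol\omega ,
$$

which gives

$$
\dot{\boldsymbol q}_{\rm e}=\tfrac12(0,\boldsymbol\omega_{\rm e})\otimes\boldsymbol q_{\rm e},\qquad \dot{\boldsymbol\nu}_\sigma=-\sigma k_q\boldsymbol n_{\rm e}-k_\omega\boldsymbol\nu_\sigma. \tag{1}
$$

The switching function is

$$
\Lambda=4c\,m_{\rm e}-2k_q^{-1}k_n\,\boldsymbol\omega_{\rm e}\cdot\boldsymbol n_{\rm e}.
$$

A *solution* flows according to (1) only where $\sigma\Lambda\ge-\delta$, and reverses $\sigma$ only where $\sigma\Lambda\le-\delta$. It is *prompt* if it switches as soon as $\sigma\Lambda\le-\delta$, which is the rule of [1]. Our stability statements hold for all solutions, and our counterexamples are prompt.

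## III. Reduced CL Dynamics and Stability Problem

### A. Reduced Dynamics

Define the constants

$$
b=k_\omega,\quad \kappa=\frac{k_n}2,\quad \alpha=\frac{k_q}2,\quad K=\alpha+\kappa b,\quad T=\frac{\kappa}{\alpha c},\quad h=\frac{\delta}{4c},
$$

and the variables

$$
(m,\boldsymbol n)=\sigma\boldsymbol q_{\rm e},\quad \boldsymbol w=\tfrac12\boldsymbol\omega_{\rm e},\quad \boldsymbol z=\boldsymbol w+\kappa\boldsymbol n,\quad v=\|\boldsymbol w\|,\quad y=\|\boldsymbol z\|,\quad \gamma=b+\kappa m .
$$

In both modes, (1) becomes

$$
\dot m=-\boldsymbol w\cdot\boldsymbol n,\qquad \dot{\boldsymbol n}=m\boldsymbol w+\boldsymbol w\times\boldsymbol n,\qquad \dot{\boldsymbol z}=-\alpha\boldsymbol n-b\boldsymbol z .
$$

Hence $\dot{\boldsymbol w}=-K\boldsymbol n-\gamma\boldsymbol w-\kappa\boldsymbol w\times\boldsymbol n$, and

$$
\ddot m=K\|\boldsymbol n\|^2-\gamma\dot m-mv^2,\qquad v\dot v=K\dot m-\gamma v^2 . \tag{2}
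$$

These are the height and speed equations of a spherical pendulum with damping $\gamma$. Let $\ell=\|\boldsymbol n\times\boldsymbol w\|$, so that $\ell^2=(1-m^2)v^2-\dot m^2$, and let

$$
U=v^2-\ell^2-2Km=\dot m^2+m^2v^2-2Km .
$$

From (2),

$$
\dot\ell=-\gamma\ell,\qquad \dot U=-2\gamma(\dot m^2+m^2v^2). \tag{3}
$$

Next, $\sigma\Lambda=4cg$, where

$$
g=m+T\dot m .
$$

Flow requires $g\ge-h$, and a switch requires $g\le-h$. A switch negates $m$, $\boldsymbol n$, $\dot m$, and $g$, and preserves $\boldsymbol w$ and $\ell$. Just before any switch at a positive time, $g=-h$ and $\dot g\le0$.

### B. Stability Problem

The distance to the fixed set considered in [1] is

$$
E=\left(\|\sigma\boldsymbol q_{\rm e}-(1,\boldsymbol 0)\|^2+\|\boldsymbol\omega_{\rm e}\|^2\right)^{1/2}=\left(2(1-m)+4v^2\right)^{1/2}.
$$

The CL system is *globally exponentially stable* (GES) with rate $\lambda>0$ if there is an $M$ such that every solution satisfies $E(t)\le ME(0)e^{-\lambda t}$ for all $t\geq0$.

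A solution is *persistent* if $E(t)\not\to0$, and *single-axis* if $\ell\equiv0$. A *spin* is a prompt single-axis solution for which $(m,\boldsymbol n,\boldsymbol w)$ is periodic, $\boldsymbol w$ never vanishes, and one switch occurs per revolution of the attitude error. Every spin is persistent.

For $\theta>0$, let $V_\theta=\frac12y^2+\alpha\theta(1-m)$. This function is bounded above and below by positive multiples of $E^2$, and

$$
\dot V_\theta=-by^2-\alpha(1-\theta)\boldsymbol n\cdot\boldsymbol z-\alpha\theta\kappa\|\boldsymbol n\|^2,\qquad \Delta V_\theta=2\kappa\dot m+2\alpha\theta m . \tag{4}
$$

The LF of [1] is $2V_c/\alpha$. It decreases at switches, since $\Delta V_c=2\alpha cg$, but it can increase during flow. Conversely, $V_1$ decreases during flow but can increase at switches.

## IV. Global Stability of the Switching Dynamics

### A. Main Result

Let $-\lambda_0$ be the largest real part of a root of $s^2+(b+\kappa)s+K$, and let $\lambda_*=\min\{k_\omega,\lambda_0\}$.

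**Proposition 1.** *Let $k_q,k_\omega,k_n,c,\delta$ be positive.*

*(i) If $\delta\ge4c$, the CL system is not GES.*

*In the remaining parts, assume $\delta<4c$, that is, $h<1$.*

*(ii) For fixed $(c,\delta)$, the system is GES for all gains if and only if*

$$
c+\delta/4\ge1 . \tag{5}
$$

*If (5) fails, then for any $k_q$ and $k_n$, a spin exists for all sufficiently small $k_\omega$.*

*(iii) For fixed gains, the system is GES for all $(c,\delta)$ with $\delta<4c$ if and only if*

$$
k_\omega\ge k_n/2+\sqrt{2k_q}. \tag{6}
$$

*If (6) fails, then for any fixed $h$, a spin exists for all sufficiently small $c$.*

*(iv) For fixed gains and fixed $h$, there is a $c_*\in[0,1/(1+h))$ such that a spin exists if and only if $c\le c_*$. If, in addition,*

$$
k_\omega\ge hk_n/2, \tag{7}
$$

*the system is GES if and only if $c>c_*$.*

*(v) If the system is GES, it is GES with every rate below $\lambda_*$ and with no rate above $\lambda_*$.*

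In reduced notation, (5), (6), and (7) read $c(1+h)\ge1$, $b\ge\kappa+2\sqrt\alpha$, and $b\ge\kappa h$. The proof occupies the rest of this section.

*Proof of (i).* Let $h\ge1$, and start at rest with $m$ slightly above $-1$. While $m<0$, (2) gives $\ddot m+\gamma\dot m\ge0$. Thus $\dot m\ge0$ and $g>-1\ge-h$, so no switch occurs. Since $m=-1$, $\boldsymbol w=\boldsymbol 0$ is an equilibrium of the flow, this phase can be made arbitrarily long. During it $E\ge\sqrt2$, whereas $E(0)\le2$. This rules out GES. $\square$

From now on, $h<1$.

### B. Convergence and Decay Rate

**Lemma 1.**

*(a) Maximal solutions exist for all $t\ge0$, switch finitely often on bounded intervals, and satisfy $E(t)\le C(1+E(0)e^{-bt})$.*

*(b) Every sequence of solutions with bounded $E(0)$ has a subsequence converging to a solution, in the sense that $(\boldsymbol q_{\rm e},\boldsymbol\omega_{\rm e})$ converges locally uniformly and the switching instants converge. A limit of persistent solutions is persistent. Both statements allow $c$ to vary in a compact subset of $(0,\infty)$, with $h$ fixed.*

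*(c) During flow, $E^2\le C(y^2+\|\boldsymbol n\|^2)$. If $V_1$ increases at only finitely many switches of a solution, then $E\to0$. In particular, a persistent solution switches infinitely often.*

*(d) If no solution is persistent, the system is GES with every rate below $\lambda_*$.*

*Proof.* (a) The function $R=(1+2V_c)^{1/2}$ decreases at switches. We have $R^2-1-4\alpha c\le y^2\le R^2$ and $R\ge1$, so (4) gives $\dot R\le-bR+C$ during flow. This proves the estimate. Between switches, $g$ must fall by at least $2h$, and $\dot g$ is bounded on bounded sets. The time between switches therefore has a positive lower bound, uniform over bounded initial data. Hence solutions exist for all time.

(b) Near $E=0$, we have $g>0$, so no switch is possible. The linearization there is $\dot{\boldsymbol n}=\boldsymbol w$, $\dot{\boldsymbol w}=-K\boldsymbol n-(b+\kappa)\boldsymbol w$. Thus, for each $\lambda\in(0,\lambda_0)$, there are $r,M>0$ such that

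$$
E(0)<r\quad\Longrightarrow\quad E(t)\le ME(0)e^{-\lambda t}. \tag{8}
$$

A persistent solution therefore satisfies $E\ge r$ at all times.

By (a), the functions $(\boldsymbol q_{\rm e},\boldsymbol\omega_{\rm e})$ are uniformly bounded and uniformly Lipschitz, and the switching instants are uniformly separated. The Arzelà–Ascoli theorem and a diagonal argument give a convergent subsequence. The flow and switch conditions and the inequality $E\ge r$ are closed, so they pass to the limit. All the constants are uniform for $c$ in a compact set.

(c) If $m\ge0$, then $1-m\le\|\boldsymbol n\|^2$. If $m<0$ and $g\ge-h$, then

$$
0<1-h\le1+m+T\dot m\le\|\boldsymbol n\|^2+T\|\boldsymbol n\|\,(y+\kappa\|\boldsymbol n\|).
$$

In both cases $1-m\le C(y^2+\|\boldsymbol n\|^2)$. Since $v\le y+\kappa\|\boldsymbol n\|$, the estimate follows. By (4), $\dot V_1\le-V_1/C$ during flow, which gives the other two statements.

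(d) Fix $\lambda\in(0,\lambda_*)$ and the corresponding $r$. The time needed to reach $E<r$ is uniformly bounded over any bounded set of initial data, since otherwise (b) would produce a persistent solution. Together with (a) and (8), this gives the desired exponential bound on every bounded set of initial data.

If $E(0)>1$, let $t_1=b^{-1}\ln E(0)$. By (a), $E(t)\le2CE(0)e^{-bt}$ on $[0,t_1]$, and $E(t_1)\le2C$. For $t\ge t_1$, the bound for bounded data gives

$$
E(t)\le M'e^{-\lambda(t-t_1)}\le M'E(0)e^{-\lambda t},
$$

with $M'$ independent of the solution. $\square$

*Proof of (v).* Lemma 1(d) gives every rate below $\lambda_*$. A bound with rate $\lambda$ passes to the linearization at $E=0$, so $\lambda\le\lambda_0$.

To prove $\lambda\le b$, consider the unswitched flow from $m=0$, $\boldsymbol w\perp\boldsymbol n$, and $v=v_0$. Initially $U=0$. The inequality $U\le0$ implies $m\ge0$, and hence $\gamma\ge b$. By (3), it therefore persists. It also implies $mv^2\le2K$ and $|\dot m|v\le K$. For $H=v^2/2-Km$, we obtain

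$$
\dot H=-\gamma v^2\ge-2bH-2(b+\kappa)K,
$$

so $v(t)^2\ge v_0^2e^{-2bt}-C$.

Fix $t$. For large $v_0$, we have $T|\dot m|<h$ on $[0,t]$, so this flow is a prompt solution there. Letting $v_0\to\infty$ in the GES bound gives $e^{-bt}\le Me^{-\lambda t}$. Since $t$ is arbitrary, $\lambda\le b$. $\square$

### C. Sufficient Conditions

Let $p=\max\{0,-m-h\}$. The flow condition gives $\dot p\le-p/T$ almost everywhere. At a switch, the new value of $p$ is $\max\{0,m-h\}\le p+m+h$. Combining this with the switch condition gives

$$
\Delta p\le m+h,\qquad \kappa\dot m\le-\alpha c(m+h). \tag{9}
$$

**Lemma 2.** *Let $\theta=\min\{1,c+\delta/4\}$. If*

$$
k_q(1-\theta)^2<4\theta k_nk_\omega, \tag{10}
$$

*the system is GES. In particular, (5) implies GES.*

*Proof.* Define $W=V_\theta+2\alpha\max\{c-1,0\}\,p$. Condition (10) makes the quadratic form in (4) negative definite. By Lemma 1(c) and the decay of $p$, we have $\dot W\le-W/C$ during flow.

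If $c\ge1$, then $\theta=1$, and (4) and (9) give

$$
\Delta W\le-2\alpha c(m+h)+2\alpha m+2\alpha(c-1)(m+h)=-2\alpha h .
$$

If $c<1$, then $0<\theta-c\le ch$, and

$$
\Delta W\le2\alpha\left[(\theta-c)m-ch\right]\le0 .
$$

Thus every solution converges, and Lemma 1(d) applies. $\square$

**Lemma 3.** *Condition (6) implies GES.*

*Proof.* Let $\mu=\sqrt K$. Condition (6) and the identity $(b+\kappa)^2-4K=(b-\kappa)^2-4\alpha$ give

$$
\mu>\kappa,\qquad b+\kappa\ge2\mu,\qquad(\mu-\kappa)(b-\mu)\ge\alpha .
$$

The function $F=v^2-K\|\boldsymbol n\|^2$ is unchanged by switches. Where $F\ge0$, we have $K\dot m\le\mu v^2$, and hence

$$
\dot F=2K(1+m)\dot m-2\gamma v^2\le2v^2\left[\mu-b+(\mu-\kappa)m\right]\le0 .
$$

So, along any solution, either $F>0$ at all times or $F\le0$ from some time on.

In the first case, $y\ge(\mu-\kappa)\|\boldsymbol n\|$, and

$$
\frac{d}{dt}y^2\le-2\Big(b-\frac{\alpha}{\mu-\kappa}\Big)y^2\le-2\mu y^2 .
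$$

Since $\Delta(y^2)=4\kappa\dot m$, (9) shows that $y^2+4\alpha cp$ does not increase at switches. This function thus decays exponentially. Hence $y$ and $\|\boldsymbol n\|$ tend to zero, and $E\to0$ by Lemma 1(c).

In the second case, (2) eventually gives $\ddot m+\gamma\dot m\ge0$. Within a flow interval, $\dot m$ then stays nonnegative once it is nonnegative. Suppose that there are infinitely many switches.

We claim that $\dot m$ does not vanish in this final phase. At a zero of $\dot m$, we have $m=g\ge-h$. The next switch can then occur only with $m=-h$ and $\dot m=0$. After that switch, $m\ge h$ and $\dot m\ge0$ forever, so no further switch occurs. This contradiction proves the claim.

The function $\dot m_{\rm e}=\sigma\dot m$ is continuous, so $m_{\rm e}$ is eventually monotone and converges. It has a Lipschitz derivative. Barbalat's lemma, which states that a convergent function with uniformly continuous derivative has derivative tending to zero, gives $\dot m_{\rm e}\to0$. Then $\Lambda=4c(m_{\rm e}+T\dot m_{\rm e})$ converges. However, $\Lambda$ alternates between $\delta$ and $-\delta$ at the switches.

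There are therefore finitely many switches, and parts (c) and (d) of Lemma 1 complete the proof. $\square$

### D. Periodic Spins

In this subsection and the next, assume that (6) fails: $b<\kappa+2\sqrt\alpha$.

**Lemma 4.** *If $g=-h$ and $\dot m\ge0$, then $\dot g>0$. Consequently, $\dot m<0$ just before every switch at a positive time, and $\dot m>0$ just after it.*

*Proof.* First, $b\le2\sqrt K$. Otherwise $b^2>4K>4\kappa b$, so $b>\kappa$ and $(b+\kappa)^2>4K$, which imply (6).

At the state considered, $m=-h-T\dot m<0$. If $\dot m=0$, then $\dot g=T[K(1-h^2)+hv^2]>0$. If $\dot m>0$, we use $1/T>\dot m/|m|$, $v\ge\dot m/\|\boldsymbol n\|$, and $\gamma\le b$ to obtain

$$
\frac{\dot g}{T\dot m}=\frac1T-\gamma+\frac{K\|\boldsymbol n\|^2}{\dot m}+\frac{|m|v^2}{\dot m}
>\frac{\dot m}{|m|\|\boldsymbol n\|^2}+\frac{K\|\boldsymbol n\|^2}{\dot m}-b\ge2\sqrt K-b\ge0 .\qquad\square
$$

On a single-axis solution, $\boldsymbol n$ and $\boldsymbol w$ stay on a fixed line, spanned by a unit vector $\boldsymbol a$. Writing $m=\cos x$, $\boldsymbol n=\boldsymbol a\sin x$, and $\boldsymbol w=u\boldsymbol a$ gives

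$$
\dot x=u,\qquad \dot u=-(b+\kappa\cos x)u-K\sin x,\qquad g=\cos x-Tu\sin x .
$$

A switch replaces $x$ by $x-\pi$.

A *turn* is a piece of a single-axis solution that starts at $x=0$, keeps $u>0$, switches once, and ends on its first return to $m=1$. It corresponds to one revolution of the attitude error. The turn is *gaining* if its final speed is at least its initial speed.

Parameterize a turn by $s\in[0,\pi]$, with $s=x$ before the switch and $s=x+\pi$ after it. Then $du/ds=f_-$ before the switch and $du/ds=f_+$ after it, where

$$
f_\pm(s,u)=-b\pm\left(\kappa\cos s+\frac{K\sin s}{u}\right). \tag{11}
$$

Under (5), the function $W$ of Lemma 2 strictly decreases over a turn, and it equals $u^2/2$ at both ends. A gaining turn therefore requires

$$
c(1+h)<1,\quad\text{and hence}\quad KT>\alpha T=\kappa/c>\kappa . \tag{12}
$$

**Lemma 5.** *If a persistent single-axis solution exists, then a gaining turn exists. If a gaining turn exists for $T$, then a spin exists for every $\tilde T\ge T$, with the same gains and $h$.*

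*Proof.* On a single-axis solution, $\dot m=0$ and $|m|<1$ imply $v=0$, and hence $\ddot m>0$. Once $\dot m$ is positive, it thus stays positive until $m=1$. By Lemma 4, the solution passes through $m=1$ between any two consecutive switches at positive times. A persistent single-axis solution therefore visits $m=1$ infinitely often.

By Lemma 1(b), among the persistent single-axis solutions starting at $m=1$, one has the smallest initial speed $u_0>0$. Orient $\boldsymbol a$ so that $u(0)=u_0$. By minimality, the speed at the next visit to $m=1$ is at least $u_0$. A switch must have occurred in between, because $V_1$ strictly decreases during flow. The switch occurs before $u$ vanishes, since otherwise $m$ would rise back to $1$ without switching. After the switch, $m$ rises to $1$ with no further switch. This piece is a gaining turn.

For the second statement, we first compare turns. Let $u(s)$ be any turn for a value of $T$ with $KT>\kappa$. Before its switch, $Tu\sin s\le h+\cos s\le1+\cos s$. Hence $\sin s/u\ge T(1-\cos s)$, and

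$$
\tfrac12(f_+-f_-)\ge\kappa\cos s+KT(1-\cos s)\ge\kappa>0 .
$$

Thus $du/ds\le f_+(s,u)$ along the entire turn.

Let $\tilde u$ be the prompt solution for $\tilde T\ge T$ with $\tilde u(0)\ge u(0)$. By uniqueness for (11), $\tilde u\ge u$ while neither has switched. The formula for $g$ then shows that $\tilde u$ switches at a value of $s$ no larger than the switching point of $u$. Afterward $d\tilde u/ds=f_+(s,\tilde u)$, and scalar comparison gives $\tilde u\ge u$ up to $s=\pi$. Lemma 4 excludes further switches. So $\tilde u$ is a turn, and $\tilde u(\pi)\ge u(\pi)$.

Now take a gaining turn with initial speed $u_0$. By (12), the comparison applies. It shows that the final speed $P(u)$ of the prompt turn for $\tilde T$ is defined for all initial speeds $u\ge u_0$, and that $P(u_0)\ge u_0$. Applied to two such prompt turns, it shows that $P$ is nondecreasing.

Let $S=\{u\ge u_0:P(u)\ge u\}$. A solution starting with $u\in S$ returns infinitely often with speed at least $u$, so $S$ is bounded by Lemma 1(a). As in Tarski's fixed-point argument, let $\bar u=\sup S$. Monotonicity gives $P(\bar u)\ge\bar u$, and then $P(\bar u)\in S$. Hence $P(\bar u)=\bar u$, which defines a spin. $\square$

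*Proof of (ii).* Sufficiency is Lemma 2. Suppose that $c(1+h)<1$. Fix $\alpha$ and $\kappa$, let $b\to0$, and take $u_0=b^{-1/2}$. Condition (6) fails for small $b$.

The slopes in (11) are uniformly bounded for $u\ge1$. The prompt solution from $x=0$ with speed $u_0$ therefore performs a turn with $u=u_0+O(1)$ and duration $O(1/u_0)$. Its switch occurs at $s=O(1/u_0)$, where $m\to1$. There, (4) and $g=-h$ give

$$
\Delta V_1=2\alpha\left[(1-c)m-ch\right]\longrightarrow2\alpha\left[1-c(1+h)\right]>0 .
$$

The loss of $V_1$ during flow is $\int(by^2+\alpha\kappa\|\boldsymbol n\|^2)\,dt=O(1/u_0)$. Since $V_1=u^2/2$ at both ends, the turn is gaining for all small $b$. Lemma 5 gives a spin. $\square$

*Proof of (iii).* Sufficiency is Lemma 3. Suppose that (6) fails, and fix $h$. For $x\in(-\pi,0)$, put $\xi=-x$ and $\zeta=u-\kappa\sin\xi$. The flow is

$$
\dot\xi=-\zeta-\kappa\sin\xi,\qquad\dot\zeta=\alpha\sin\xi-b\zeta .
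$$

If $\zeta\ge0$ initially, then $\zeta>0$ afterward, up to and including any arrival at $\xi=0$.

Consider the trajectory from $\xi=\pi/2$, $\zeta=0$. Suppose that it does not reach $\xi=0$ in finite time. Then $\xi\to0$, and $\beta=\zeta/\sin\xi\ge0$ is defined for all time and satisfies

$$
\dot\beta=\alpha-b\beta+(\beta^2+\kappa\beta)\cos\xi .
$$

Because $b-\kappa<2\sqrt\alpha$, there is an $\varepsilon>0$ such that $\alpha-(b-\kappa)\beta+\beta^2\ge2\varepsilon(1+\beta^2)$ for all $\beta\ge0$. Eventually $\dot\beta\ge\varepsilon(1+\beta^2)$, which forces finite-time blow-up, a contradiction. This trajectory therefore reaches $\xi=0$ with some speed $u_*>0$, which does not depend on $T$.

Now start at $x=0$ with speed $u_*$. As $T\to\infty$, the prompt switch occurs at $s\to0$, with $u\to u_*$. For large $T$, the state after the switch has $\xi>\pi/2$ and $\zeta>0$. By Lemma 4, it flows to $\xi=\pi/2$, where $\zeta$ is still positive. It then lies above the preceding trajectory and, by uniqueness for (11), arrives at $m=1$ with speed greater than $u_*$. This is a gaining turn. By Lemma 5, spins exist for all large $T$, that is, for all small $c$. $\square$

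### E. Reduction to Single-Axis Motion

**Lemma 6.** *Assume that (6) fails and (7) holds. If a persistent solution exists, then a persistent single-axis solution exists.*

*Proof.* By (3), either $\ell\equiv0$ or $\ell>0$ at all times. Consider a persistent solution with $\ell>0$, so that $v>0$ and $|m|<1$. By (7), $\gamma\ge0$ when $m\ge-h$, with strict inequality when $m>-h$.

On each flow interval, $m$ is analytic. It is also nonconstant. Otherwise, the first equation in (2) would give $m>0$ and constant $v$, contradicting the second. Thus $\dot m$ has finitely many zeros on bounded intervals.

Call a local maximum of $m$ inside a flow interval a *peak*. At a peak, (2) gives $mv^2\ge K\|\boldsymbol n\|^2$, so $m>0$. By Lemmas 1(c) and 4, there are infinitely many peaks. Between consecutive peaks, $m$ first decreases strictly to a value $m_s$, and $m\ge g\ge-h$ on this descent. The solution then either switches or turns back without switching, and $m$ increases strictly to the next peak.

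*Step 1: if a switch ends the descent, then $m_s\ge0$.* Suppose that $m_s<0$. If $KT^2\ge h$, then (2) and $T\dot m=-(h+m_s)$ give, just before the switch,

$$
T\dot g\ge-(h+m_s)+KT^2(1-m_s^2)\ge|m_s|(1-h|m_s|)>0 ,
$$

which contradicts $\dot g\le0$.

If $KT^2<h$, consider the instant at which the descent crosses $m=0$. There $-h\le T\dot m\le0$, so

$$
m\ge-h,\qquad T^2U\le h^2 . \tag{13}
$$

Flow preserves (13), by the decay of $p$ and by (3). Under (13), no switch can occur with $m>0$, because

$$
T^2\dot m^2\le T^2U+2KT^2m\le h^2+2hm<(h+m)^2 .
$$

A switch with $m\le0$ has $\Delta U=4Km\le0$ and makes $m$ nonnegative, so it also preserves (13). Hence all later switches have $m\le0$ and $\dot m<0$. By (4), they decrease $V_1$. Lemma 1(c) now contradicts persistence.

*Step 2: the heights of the peaks increase strictly.* Define

$$
\rho=\ell/v,\qquad\chi=|\dot m|/v=(1-m^2-\rho^2)^{1/2}.
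$$

At a peak, $\rho^2=1-m^2$. It therefore suffices to show that $\rho$ decreases from one peak to the next.

Parameterize the descent ($\downarrow$) and the following ascent ($\uparrow$) by the height $\eta\ge0$ above their respective lowest points. Thus $m_\downarrow=m_s+\eta$. Also, $m_\uparrow=m_s+\eta$ if there is no switch, and $m_\uparrow=-m_s+\eta$ if there is one. By Step 1, $|m_\uparrow|\le|m_\downarrow|$ in both cases.

The two arcs have the same $v$, $\rho$, and $\chi$ at $\eta=0$. By (2) and (3), both satisfy

$$
\frac{d\ln\rho}{d\eta}=-\frac K{v^2}. \tag{14}
$$

Let $\eta_0$ be the smaller of their two heights. For $0<\eta\le\eta_0$, (14) gives

$$
v_\uparrow<v_\downarrow\ \text{on }(0,\eta)\quad\Longrightarrow\quad\rho_\uparrow<\rho_\downarrow\ \text{and}\ \chi_\uparrow>\chi_\downarrow\ \text{on }(0,\eta]. \tag{15}
$$

We claim that $v_\uparrow<v_\downarrow$ on $(0,\eta_0]$. Without a switch, this holds because $v^2/2-Km$ strictly decreases in time. With a switch, (2) gives, except at finitely many points,

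$$
\frac{d}{d\eta}\,\frac{v_\downarrow^2-v_\uparrow^2}{2}=\gamma_\downarrow\frac{v_\downarrow}{\chi_\downarrow}+\gamma_\uparrow\frac{v_\uparrow}{\chi_\uparrow}. \tag{16}
$$

Here $\gamma_\downarrow>0$ and $\gamma_\downarrow+\gamma_\uparrow=2b+2\kappa\eta>0$. At $\eta=0$, we have $\chi>0$ by Lemma 4, so (16) is positive. As long as $v_\uparrow<v_\downarrow$, (15) gives $v_\downarrow/\chi_\downarrow>v_\uparrow/\chi_\uparrow$, so (16) remains positive. The difference $v_\downarrow^2-v_\uparrow^2$ therefore cannot return to zero, which proves the claim.

By (15), $\chi_\uparrow(\eta_0)>0$, so the ascent does not end at $\eta_0$. Hence $\rho_\downarrow(\eta_0)$ is the value of $\rho$ at the first peak. We have $\rho_\uparrow(\eta_0)<\rho_\downarrow(\eta_0)$, and $\rho$ decreases further along the ascent by (14). This proves Step 2.

*Step 3: passage to a limit.* The peak heights converge to some $m_\infty$. Apply Lemma 1(b) to time translates of the solution by $t_j\to\infty$. The limit is a persistent solution.

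Suppose that $\ell>0$ along this limit. Then Step 2 applies to it, so its peak heights increase strictly. However, each of its peaks is a strict local maximum inside a flow interval, and is therefore a limit of peaks of the translates. All its peaks thus have height $m_\infty$, a contradiction. The limit is single-axis. $\square$

*Proof of (iv).* If (6) holds, take $c_*=0$ and use Lemma 3. Otherwise, consider the set of values of $T$ that admit a spin, for the given gains and $h$. It is nonempty by (iii), closed upward by Lemma 5, and bounded away from zero by (12). Let $T_*>0$ be its infimum.

Spins for $T_j\downarrow T_*$ are uniformly bounded by Lemma 1(a). By Lemma 1(b), a subsequence converges to a persistent single-axis solution for $T_*$. Lemma 5 then gives a spin for $T_*$. Thus spins exist exactly for $c\le c_*=\kappa/(\alpha T_*)$, and $c_*<1/(1+h)$ by (12).

A spin rules out GES. Conversely, suppose that (7) holds and $c>c_*$. By Lemmas 6 and 5, no solution is persistent, and Lemma 1(d) gives GES. This completes the proof of Proposition 1. $\square$

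## V. Application to the Published Parameters

The flight tests in [1] used $k_q=10$, $k_\omega=100$, $k_n=10$, and $c=2$. By parts (i) and (ii), the nominal CL system is GES exactly when $\delta<8$. For these margins, the region of attraction is the whole state space, rather than the set $\{V_\sigma<8\}$ estimated in [1]. These gains also satisfy (6), so any other positive weight can be used with $\delta<4c$. The supremum of the global decay rates is

$$
\lambda_*=\tfrac12\left(105-\sqrt{9005}\right)\approx5.05\ \mathrm{s}^{-1}.
$$

The exponential estimate in [1] assumes $c=1$ and $k_n=4k_\omega$. Part (ii) makes this design GES for every $\delta<4$. Such gains always violate (6), however, so decreasing $c$ at fixed $h$ eventually creates a spin.

This has a consequence for tuning. In [1], the decrease of the LF is asserted for all $c<4k_nk_\omega/k_q$. The argument uses $(c-1)\boldsymbol\nu\cdot\boldsymbol n\le c\|\boldsymbol\nu\|\|\boldsymbol n\|$, which holds for all vectors only when $c\ge1/2$. The spins of part (iii) show that the asserted decrease can fail for small $c$. The local stability conclusion of [1] remains valid, and its experimental weight is unaffected.

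## VI. Conclusions

For the nominal CL system of [1], we identified exactly which switching parameters give GES for all gains, and which gains give GES for all switching parameters with $\delta<4c$. Under (7), a periodic single-axis spin is the only obstruction for an individual design with $\delta<4c$. Condition (7) holds for every such margin when $k_\omega\ge k_n/2$, and for arbitrary gains when $\delta/c$ is small enough. The critical weight $c_*$ is characterized through the scalar equations (11), but we have no general closed form for it.

One case remains undecided. If $\delta<4c$ and $c>c_*$ but both (7) and (10) fail, no spin exists, yet we have not excluded persistent motion with a varying axis. Actuator saturation, sampling, and model error are outside the scope of this analysis.
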